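# A second-order barrier to local convexification of the Lagrangian by increasing transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wang, Liang and Pardalos showed that a class of smooth increasing transformations of the objective and the constraints makes the Lagrangian locally convex under the strong second-order sufficient condition. We prove a converse that covers all strictly increasing transformations, continuous or not. Consider a $C^2$ inequality constrained problem at an interior point of its domain where the Mangasarian–Fromovitz condition holds and the objective gradient is nonzero. If some transformation gives a locally convex Lagrangian with a local saddle point there, then a single multiplier makes the original Lagrangian Hessian positive semidefinite on the subspace tangent to the strongly active constraints. Hence the known transformations also succeed, once an arbitrarily small quadratic term is added to the objective. Under strict complementarity, quasiconvexity already forces the same conclusion. Examples show that the quadratic term cannot be omitted and that the barrier can disappear when the gradients vanish.

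**Keywords** Nonconvex optimization · Convexification · Local saddle point · Quasiconvexity · Second-order conditions

## 1 Introduction

The object of this paper is the problem

$$(P):\quad \min f_0(x)\quad \text{s.t. } f_i(x)\le b_i,\ i=1,\dots,m,\quad x\in X,$$

where $f_0,\dots,f_m:R^n\to R$ are of class $C^2$, together with its Lagrangian

$$L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i].$$

Throughout, $x^*$ is a feasible point in the interior of $X$. Local duality theory asks two things of $L$: a local saddle point, and convexity in $x$ near $x^*$. Both may fail at a strict local minimizer.

One remedy is to replace each $f_i$ by $\psi_i(f_i)$ with $\psi_i$ increasing. Li [1] and Xu [2] obtained saddle points in this way from $p$-th powers, and Li and Sun [3] obtained local convexity. Li, Wang, Liang and Pardalos [4] unified these methods in a class of $C^2$ families $\psi_{ip}$ with positive derivatives. A typical member is $\psi_{0p}(y)=y$, $\psi_{ip}(y)=e^{py}$ for $i\ge1$. Later variants are surveyed in [5]. The hypothesis of [4] is the strong second-order sufficient condition:

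**(H)** There is a KKT multiplier $\lambda$ at $x^*$ such that $J=\{i\ge1:\lambda_i>0\}$ is nonempty and $\nabla^2L(x^*,\lambda)$ is positive definite on $M(\lambda)=\{d:\nabla f_i(x^*)^Td=0,\ i\in J\}$.

By [4, Theorem 4.1 and Corollary 4.2], under (H) every family in the class gives, for large $p$, a local saddle point at which the transformed Lagrangian has a positive definite Hessian. That paper closes by asking how the transformation should be selected. One may hope that a better choice would handle problems far from (H).

The converse results known to us concern smooth or specific constructions. For $C^2$ transformations with positive derivatives, the chain rule gives a semidefinite form of (H) at once. Anitescu [6] found a problem with quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ) that has no positive semidefinite augmented Lagrangian. Rockafellar [7] identified local strong convexity of the quadratic augmented Lagrangian with the strong second-order condition; see [8–10] for refinements and extensions. Nonsmooth transformations have been studied for a single function, which is Fenchel's problem [11, 12], and quasiconvex sums without smoothness have been studied for functions of separate variables [13]. In a Lagrangian, however, the terms share their variables. A general $\psi_i$ may be flat to infinite order or have infinite slope, and the singularities of different terms may cancel. Transformations outside the regular class can indeed do more, as Examples 5.3 and 5.4 show.

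Our purpose is to bound how much more they can do. At a KKT point with MFCQ and $\nabla f_0(x^*)\ne0$ we define a number $\sigma$, the value of a semidefinite program, such that (H) means $\sigma>0$. We prove that **if $\sigma<0$, no strictly increasing transformations whatever give a locally convex Lagrangian with a local saddle point at $x^*$.** Under these assumptions the convexification theorem of [4] can therefore be extended only on the boundary $\sigma=0$.

Section 2 introduces the transformations and a separation lemma. Section 3 gives a necessary condition for quasiconvexity. Section 4 proves the main theorem and its corollaries. Examples follow in Sect. 5, and Sect. 6 concludes.

## 2 The class of all increasing transformations

A *transformation* is a tuple $\psi=(\psi_0,\dots,\psi_m)$, where $\psi_i$ is a strictly increasing real function on an open interval containing $f_i(x^*)$ and, for $i\ge1$, also $b_i$. Nothing else is assumed. The transformed Lagrangian is

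$$L_\psi(x,\mu)=\psi_0(f_0(x))+\sum_{i=1}^m\mu_i[\psi_i(f_i(x))-\psi_i(b_i)].$$

**Definition 2.1** *Problem (P) is convexifiable (quasiconvexifiable) at $x^*$ if there are a transformation $\psi$, a vector $\mu^*\ge0$ and an open ball $N\subseteq X$ about $x^*$ such that $L_\psi(\cdot,\mu^*)$ is convex (quasiconvex) on $N$ and*

$$L_\psi(x^*,\mu)\le L_\psi(x^*,\mu^*)\le L_\psi(x,\mu^*)\quad\text{for all }x\in N,\ \mu\ge0. \tag{2.1}$$

Let $I=\{0\}\cup\{i\ge1:f_i(x^*)=b_i\}$. After translations we assume that $x^*=0$ and $f_i(0)=0$ for $i\in I$. Put

$$a_i=\nabla f_i(0),\qquad q_i(u)=\tfrac12u^T\nabla^2f_i(0)u,\qquad H(\lambda)=\sum_{i\in I}\lambda_i\nabla^2f_i(0).$$

For $T\subseteq I$ let

$$\Lambda(T)=\Big\{\lambda\in R_+^I\setminus\{0\}:\ \sum_i\lambda_ia_i=0,\ \lambda_i=0\text{ for }i\notin T\Big\},$$

$$T^+=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda(T)\},\qquad E(T)=\{d:a_i^Td=0,\ i\in T\}.$$

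Thus $\Lambda(I)$ is the set of Fritz John multipliers. The constraints with indices in $I^+$ are called *strongly active*, and *strict complementarity* means $I^+=I$.

Taking $\mu=0$ in (2.1) shows that $S=\{0\}\cup\{i:\mu_i^*>0\}$ is contained in $I$. We absorb each positive $\mu_i^*$ into $\psi_i$. Then $L_\psi(\cdot,\mu^*)$ differs by a constant from

$$F(x)=\sum_{i\in S}\psi_i(f_i(x)),\qquad\text{and}\quad F(x)\ge F(0)\ \text{ on }N. \tag{2.2}$$

The saddle point alone is no obstacle. This follows from a routine nonlinear penalty argument, in the spirit of [14], which we include for contrast.

**Proposition 2.1** *If $x^*$ is a strict local minimizer of (P), then (2.1) holds for some $\psi$, $\mu^*$ and $N$.*

*Proof* On a small closed ball $B$, the function $f_{\max}=\max_{i\in I}f_i$ is positive except at $0$. For $s>0$ put

$$\omega(s)=\inf\big(\{1\}\cup\{f_{\max}(x):x\in B,\ \min_{i\in I}f_i(x)\le-s\}\big).$$

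This function is nondecreasing, and positive by compactness. For $i\in I$ let $\psi_i(y)=y$ for $y\ge0$ and $\psi_i(-s)=-|I|^{-1}\int_0^s\omega(t)e^{-t}dt$. In $\sum_{i\in I}\psi_i(f_i(x))$ one term equals $f_{\max}(x)$, and every term is at least $-f_{\max}(x)/|I|$. So the sum is nonnegative on $B$. Take $\mu_i^*=1$ for active constraints and $\mu_i^*=0$ for the others. □

**Lemma 2.1** *Let $\emptyset\ne T\subseteq I$ and $a_i\ne0$ for $i\in T$. Suppose that no $\lambda\in\Lambda(T)$ makes $H(\lambda)$ positive semidefinite on $E(T)$. Then there are $w\in R^n$, finitely many $e_l\in E(T)$ and $\theta\in(0,1)$ such that*

$$c_i:=a_i^Tw\ne0,\qquad c_iz+\sum_lq_i(e_l)<0\qquad(i\in T,\ \theta\le z\le1). \tag{2.3}$$

*Proof* The vectors $\big(a_i^Tw+\sum_lq_i(e_l)\big)_{i\in T}$ form a convex cone as $w$ and the finite family $e_l\in E(T)$ vary. If this cone missed the open negative orthant, separation would give a nonzero $\lambda\ge0$ that is nonnegative on it. Then $\sum\lambda_ia_i=0$ and $\sum\lambda_iq_i\ge0$ on $E(T)$, which is excluded. Hence the strict inequalities can be satisfied for $z=1$. They persist for $z$ near 1 and under a small change of $w$ that makes all $c_i$ nonzero. □

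## 3 Local quasiconvexity result

**Theorem 3.1** *Suppose that $\nabla f_i(x^*)\ne0$ for all $i\in I$ and that (P) is quasiconvexifiable at $x^*$. Then $H(\lambda)$ is positive semidefinite on $E(I)$ for some $\lambda\in\Lambda(I)$.*

The proof uses the parabolic scaling familiar from second-order optimality theory [15]. We rescale the transformations as well and pass to monotone limits. The construction is needed again in Sect. 4, so we describe it for any $T\subseteq S$ satisfying the hypotheses of Lemma 2.1.

Write $E=E(T)$. For $i\in T$ put

$$\varepsilon_i=\operatorname{sgn}c_i,\qquad \pi_i=(q_i/c_i)|_E,\qquad \varphi_i(y)=\varepsilon_i\psi_i(c_iy).$$

Each $\varphi_i$ is strictly increasing near 0, and $\psi_i(f_i)=\varepsilon_i\varphi_i(f_i/c_i)$. For small $t>0$,

$$V(t):=\sum_{i\in T}[\varphi_i(t)-\varphi_i(\theta t)]>0. \tag{3.1}$$

Take positive numbers $t_k\to0$. With $V_k=V(t_k)$ and $z_0=(1+\theta)/2$, define

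$$\varphi_{ik}(y)=\frac{\varphi_i(t_ky)-\varphi_i(t_kz_0)}{V_k}.$$

Apply Helly's selection theorem to $\arctan\varphi_{ik}$. Along a subsequence, each $\varphi_{ik}$ converges at every point to a nondecreasing function $\hat\varphi_i:R\to[-\infty,\infty]$, and

$$\hat\varphi_i(z_0)=0,\qquad|\hat\varphi_i|\le1\text{ on }[\theta,1],\qquad\sum_{i\in T}[\hat\varphi_i(1)-\hat\varphi_i(\theta)]=1. \tag{3.2}$$

By monotonicity, $\varphi_{ik}(y_k)\to\hat\varphi_i(y)$ whenever $y_k\to y$ and $\hat\varphi_i$ is continuous at $y$.

For $(u,z)\in E\times R$ set $x_k(u,z)=\sqrt{t_k}\,u+t_kzw$. This map is linear, so composition with it preserves convexity and quasiconvexity. Taylor's formula gives

$$h_{ik}(u,z):=\frac{f_i(x_k(u,z))}{c_it_k}\to z+\pi_i(u),\qquad i\in T. \tag{3.3}$$

The function

$$G_k=\sum_{i\in T}\varepsilon_i\,\varphi_{ik}(h_{ik})$$

differs by a constant from $V_k^{-1}\sum_{i\in T}\psi_i(f_i(x_k))$. There are two possibilities.

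*Case 1.* Some $\hat\varphi_i$ is nonconstant on $(\theta,1)$.

*Case 2.* Every $\hat\varphi_i$ vanishes on $(\theta,1)$.

Fix a smooth $\rho\ge0$ with compact support in $(\theta,1)$ and $\int\rho=1$. In Case 1 choose it so that the Stieltjes integral $\int\rho\,d\hat\varphi_i$ is positive for some $i$. For each $u\in E$ near 0,

$$G_k(u,z)\to G(u,z):=\sum_{i\in T}\varepsilon_i\hat\varphi_i(z+\pi_i(u)) \tag{3.4}$$

for all but countably many $z$ in a fixed compact subinterval of $(\theta,1)$ whose interior contains the support of $\rho$. The average

$$\bar G(u):=\int G(u,z)\rho(z)\,dz=\sum_{i\in T}\varepsilon_i\int_\theta^1\hat\varphi_i(z)\rho(z-\pi_i(u))\,dz$$

is smooth near $0$. Integration by parts gives

$$\bar G(u)=\bar G(0)+\sum_{i\in T}\frac{q_i(u)}{|c_i|}\int\rho\,d\hat\varphi_i+O(\|u\|^4). \tag{3.5}$$

**Lemma 3.1** *In Case 1, suppose that $G_k(0,\cdot)$ is nondecreasing on $[\theta,1]$ for all large $k$. Then $e^T\nabla^2\bar G(0)e<0$ for some $e\in E$.*

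*Proof* The limit $\sum_i\varepsilon_i\hat\varphi_i$ is nondecreasing on $(\theta,1)$ outside a countable set. Hence $\sum_i\varepsilon_i\,d\hat\varphi_i$ is a nonnegative measure there. By (3.5), (2.3) and the choice of $\rho$,

$$\frac12\sum_le_l^T\nabla^2\bar G(0)e_l=\sum_{i\in T}\frac{\sum_lq_i(e_l)}{|c_i|}\int\rho\,d\hat\varphi_i<-\sum_{i\in T}\varepsilon_i\int z\rho(z)\,d\hat\varphi_i(z)\le0.$$

One of the $e_l$ is therefore as required. □

Call a sequence of functions $F_k$ *admissible* if, on each ball of $E\times R$ about the origin, $F_k$ is quasiconvex and minimized at the origin for all large $k$. Such functions are nondecreasing along rays from the origin.

**Lemma 3.2** *Let $K$ be a nonempty open cone in $E$ and let $\delta>0$. In Case 2, no admissible sequence satisfies $F_k-G_k\to0$ pointwise on $\{u\in K:\|u\|<\delta\}\times R$.*

*Proof* Suppose that $F_k$ is such a sequence. We find a region in which all surviving terms have the same limiting level sets.

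By (3.2) there is $\zeta\in\{\theta,1\}$ with $\hat\varphi_i(\zeta)\ne0$ for some $i$. Let $T'\ne\emptyset$ be the set of those $i\in T$ for which $\hat\varphi_i$ does not vanish identically near $\zeta$. Then

$$\hat\varphi_i(y)<\hat\varphi_i(y')\qquad(i\in T',\ y<\zeta<y'). \tag{3.6}$$

Indeed, otherwise $\hat\varphi_i$ would be constant on $[y,y']$. This interval meets $(\theta,1)$, so the constant would be zero.

The zero set of a nonzero quadratic form is nowhere dense. We may thus choose $u_0\in K$ at which distinct forms among the $\pi_i$ take distinct values. Among the $\pi_i$ with $i\in T'$, let $\pi$ be the form with the largest value at $u_0$ if $\zeta=1$, and the form with the smallest value if $\zeta=\theta$. Put $T''=\{i\in T':\pi_i=\pi\}$. For $i\in T''$, (2.3) gives $c_i(\zeta+\sum_l\pi(e_l))<0$. These $c_i$ therefore have a common sign $\varepsilon$, and

$$\varepsilon\Big(\zeta+\sum_l\pi(e_l)\Big)<0. \tag{3.7}$$

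Let $\bar u=su_0$ and $\xi=(\bar u,\zeta-\pi(\bar u))$, where $s>0$ is small. In particular $\|\bar u\|<\delta$ and $\zeta+\pi(\bar u)>0$. At $\xi$ the limit in (3.3) equals

$$\zeta+s^2(\pi_i(u_0)-\pi(u_0)).$$

For $i\in T'\setminus T''$ this number lies in $(\theta,1)$. For $i\in T\setminus T'$ it lies in an open neighborhood of $\zeta$ on which $\hat\varphi_i=0$. Consequently there is a ball $U$ about $\xi$ on which, pointwise,

$$F_k=\varepsilon\sum_{i\in T''}\varphi_{ik}(h_{ik})+o(1).$$

Put $g(u,z)=\varepsilon(z+\pi(u)-\zeta)$. We claim that for $\eta,\eta'\in U$,

$$g(\eta)<0<g(\eta')\quad\Longrightarrow\quad F_k(\eta)<F_k(\eta')\text{ for all large }k. \tag{3.8}$$

If $\varepsilon=1$, there are $y<\zeta<y'$ with $h_{ik}(\eta)<y$ and $h_{ik}(\eta')>y'$ for $i\in T''$ and large $k$. Monotonicity and (3.6) then give $\liminf[F_k(\eta')-F_k(\eta)]>0$. If $\varepsilon=-1$, we have instead $h_{ik}(\eta')<y$ and $h_{ik}(\eta)>y'$, and the factor $\varepsilon$ gives the same conclusion.

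The function $t\mapsto g(t\xi)$ vanishes at $t=1$, where its derivative is $\varepsilon(\zeta+\pi(\bar u))$. If $\varepsilon=-1$, then (3.8) contradicts the monotonicity of $F_k$ along the ray through $\xi$.

So $\varepsilon=1$, and by (3.7) there is $e\in E$ with $\pi(e)<0$. For $d=(e,-\nabla\pi(\bar u)^Te)$ we have

$$g\big(\xi+(0,\gamma)+td\big)=\gamma+t^2\pi(e).$$

Take $t>0$ small and $0<\gamma<-t^2\pi(e)$. Then $g$ is negative at the two points $\xi+(0,\gamma)\pm td$ of $U$ and positive at their midpoint. By (3.8), this contradicts the quasiconvexity of $F_k$. □

*Proof of Theorem 3.1* We show that some $\lambda\in\Lambda(S)$ makes $H(\lambda)$ positive semidefinite on $E(S)\supseteq E(I)$. Suppose not, and carry out the construction with $T=S$ and any positive $t_k\to0$. By (2.2), the sequence $G_k$ is itself admissible. Lemma 3.2 with $K=E$ excludes Case 2.

In Case 1, Lemma 3.1 shows that $\nabla^2\bar G(0)$ has a negative direction. On the other hand,

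$$G_k(0,z)\le\max\{G_k(u,z),G_k(-u,z)\}.$$

The limit $G$ is even in $u$. Thus (3.4) gives $G(0,z)\le G(u,z)$ for each small $u$ and almost every $z$ in the support of $\rho$. It follows that $\bar G$ has a local minimum at 0, a contradiction. □

## 4 The barrier to convexification

For convex Lagrangians the subspace $E(I)$ can be enlarged to $E(I^+)$. This is the subspace that matches (H).

**Theorem 4.1** *Suppose that $\nabla f_i(x^*)\ne0$ for all $i\in I$ and that (P) is convexifiable at $x^*$. Then $H(\lambda)$ is positive semidefinite on $E(I^+)$ for some $\lambda\in\Lambda(I)$.*

*Proof* The function $F$ in (2.2) is now convex, hence Lipschitz near 0. Put $T=S^+$, $W=S\setminus T$ and $E=E(T)$. The proof of Theorem 3.1 shows that $\Lambda(S)\ne\emptyset$, so $T\ne\emptyset$. Since $E\supseteq E(I^+)$, it suffices to find $\lambda\in\Lambda(T)=\Lambda(S)$ with $H(\lambda)$ positive semidefinite on $E$. If $W=\emptyset$, that proof has done so. Suppose then that $W\ne\emptyset$ and that no such $\lambda$ exists.

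*Step 1. The terms indexed by $W$.* There is $v\in E$ with $a_j^Tv\le-2$ for all $j\in W$. Otherwise Gordan's theorem on $E$ would give a relation $\sum_{i\in S}\nu_ia_i=0$ whose coefficients on $W$ are nonnegative and not all zero. Adding a large multiple of an element of $\Lambda(S)$ that is positive on all of $T$ would put an index of $W$ into $S^+$.

Take $w,e_l,\theta$ from Lemma 2.1. Adding a multiple of $v$ to $w$ does not change the $c_i$, so we may assume that $a_j^Tw<0$ for $j\in W$. We use the construction of Sect. 3, with $t_k$ to be chosen in Step 2. For $j\in W$ put

$$\chi_{jk}(y)=\frac{\psi_j(\sqrt{t_k}\,y)-\psi_j(-t_k^{3/4})}{V_k},\qquad R_k(u,z)=\sum_{j\in W}\chi_{jk}\Big(\frac{f_j(x_k(u,z))}{\sqrt{t_k}}\Big).$$

The argument of $\chi_{jk}$ in this sum tends to $a_j^Tu$. Along a further subsequence, $\chi_{jk}$ converges on $(-\infty,0)$ to a nondecreasing function $\hat\chi_j$ with values in $[-\infty,0]$. The function $F_k=G_k+R_k$ differs by a constant from $F(x_k)/V_k$. So the $F_k$ are convex and form an admissible sequence.

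*Step 2. The choice of scales.* We show that $t_k$ can be chosen so that, for some $C$ and all small $s>0$,

$$-Cs^2\le\hat\chi_j(-s)\le0,\qquad j\in W. \tag{4.1}$$

As every $\hat\chi_j$ is nonpositive, it is enough to bound their sum from below. Let $D(t)=V(t)/t$.

Suppose first that $D$ is bounded near 0. Choose $t_k\le1/k$ with $D(t_k)\ge\frac12\sup_{(0,1/k]}D$. For $0<t\le t_k$, telescoping gives

$$\Psi(t):=\sum_{i\in T}[\varphi_i(t)-\varphi_i(0^+)]=\sum_{l\ge0}V(\theta^lt)\le\frac{2V_k}{1-\theta}\cdot\frac{t}{t_k}. \tag{4.2}$$

Fix $\kappa>\max_{i\in T}|\pi_i(v)|$ and let $x(s)=sv+\kappa s^2w$. For small $s>0$,

$$0<f_i(x(s))/c_i<2\kappa s^2\quad(i\in T),\qquad f_j(x(s))\le-s\quad(j\in W).$$

Letting $s\to0$ and using the continuity of $F$, we get $F(0)=\sum_T\varepsilon_i\varphi_i(0^+)+\sum_W\psi_j(0^-)$. Hence

$$0\le F(x(s))-F(0)\le\Psi(2\kappa s^2)+\sum_{j\in W}[\psi_j(-s)-\psi_j(0^-)].$$

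Replace $s$ by $\sqrt{t_k}\,s$, and use (4.2) and $\psi_j(-t_k^{3/4})\le\psi_j(0^-)$. For $2\kappa s^2\le1$ and large $k$ this yields

$$\sum_{j\in W}\chi_{jk}(-s)\ge-\frac{4\kappa s^2}{1-\theta},$$

and (4.1) follows.

If $D$ is unbounded near 0, choose $t_k\to0$ with $V_k/t_k\to\infty$. Fix $z$ and a small $s>0$. The Lipschitz property gives $F(x_k(0,z))-F(0)=O(t_k)=o(V_k)$. Since $F(x_k(sv,z))\ge F(0)$, we obtain

$$F_k(sv,z)\ge F_k(0,z)-o(1).$$

For large $k$ we have $R_k(0,z)\ge0$, because $f_j(x_k(0,z))=O(t_k)$. We also have $R_k(sv,z)\le\sum_W\chi_{jk}(-s)$. By (3.4),

$$\sum_{j\in W}\hat\chi_j(-s)\ge G(0,z)-G(sv,z)$$

for almost every $z$ in the support of $\rho$. Integrating against $\rho$ and using (3.5) proves (4.1).

Let $K=\{u\in E:a_j^Tu<0,\ j\in W\}$, an open cone containing $v$. For small $u\in K$ put $\hat R(u)=\sum_W\hat\chi_j(a_j^Tu)$. By (4.1), $\hat R(u)\le0$ and $\hat R(u)=O(\|u\|^2)$. Moreover $R_k(u,z)\to\hat R(u)$ for all $z$, provided each $\hat\chi_j$ is continuous at $a_j^Tu$. On any line parallel to $v$ this excludes only countably many $u$.

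*Step 3. Case 1 is impossible.* Since $a_j^Tw<0$, the function $R_k(0,\cdot)$ is nonincreasing on $[\theta,1]$ for large $k$. Therefore $G_k(0,\cdot)=F_k(0,\cdot)-R_k(0,\cdot)$ is nondecreasing there. By Lemma 3.1 there are $e\in E$, $\gamma>0$ and an arbitrarily small $b>0$ such that

$$e^T\nabla^2\bar G(sv)e\le-\gamma,\qquad0\le s\le b.$$

We show that $\hat R$ cannot make up for this negative curvature. Let $\beta\in C^2(R)$ be nonnegative, with compact support contained in $(0,b]$. Write

$$\Delta_\delta Y(u)=Y(u+\delta e)+Y(u-\delta e)-2Y(u).$$

For small $\delta>0$ and $s$ in the support of $\beta$, the points $sv\pm\delta e$ lie in $K$. Pass to the limit in the convexity inequality for $F_k(\cdot,z)$ and integrate against $\rho$. This gives

$$\Delta_\delta(\bar G+\hat R)(sv)\ge0 \tag{4.3}$$

for almost every such $s$.

With $r_j=a_j^Te/a_j^Tv$ we have $a_j^T(sv\pm\delta e)=(s\pm\delta r_j)a_j^Tv$. Integrate (4.3) against $\delta^{-2}\beta(s)$, and in each term of $\hat R$ move the translations onto $\beta$. Letting $\delta\to0$, we get

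$$\gamma\int\beta(s)\,ds\le\sum_{j\in W}r_j^2\int_0^b\hat\chi_j(s\,a_j^Tv)\,\beta''(s)\,ds. \tag{4.4}$$

Take a smooth $\omega:R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $\tau>0$ let

$$\beta(s)=\omega(s/\tau)\max\{b-s,0\}^3.$$

For $s\ge2\tau$ we have $\beta''\ge0$, so the integrands on the right of (4.4) are nonpositive. On $[\tau,2\tau]$ we have $\beta''=O(\tau^{-2})$, while $\hat\chi_j(s\,a_j^Tv)=O(\tau^2)$ by (4.1). The right side is thus at most $O(\tau)$. The left side tends to $\gamma b^4/4>0$ as $\tau\to0$, a contradiction.

*Step 4. Case 2 is impossible.* Here $G_k(sv,z_0)\to0$ for small $s>0$. Hence $F_k(sv,z_0)\to\hat R(sv)$ for all small $s>0$ outside a countable set. Apply the convexity inequality at three such values $s_1<s_2<s$ and let $s_1\to0$. This gives

$$\hat R(s_2v)/s_2\le\hat R(sv)/s.$$

Letting $s_2\to0$ and using (4.1), we get $\hat R(sv)\ge0$. Each $\hat\chi_j$ is nonpositive and nondecreasing, so all of them vanish on an interval $(-\delta',0)$. Thus $F_k-G_k\to0$ at every $(u,z)$ with $u\in K$ sufficiently small. This contradicts Lemma 3.2 and completes the proof. □

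Assume now that MFCQ holds, that is, some $d$ satisfies $a_i^Td<0$ for all $i\in I\setminus\{0\}$. Then these $a_i$ are nonzero, and every $\lambda\in\Lambda(I)$ has $\lambda_0>0$. The set $\Lambda_1=\{\lambda\in\Lambda(I):\lambda_0=1\}$ of KKT multipliers is a compact polyhedron, and $H(\lambda)=\nabla^2L(x^*,\lambda)$ on it. If $\Lambda_1\ne\emptyset$, define

$$\sigma=\max_{\lambda\in\Lambda_1}\ \min\{d^TH(\lambda)d:\ d\in E(I^+),\ \|d\|=1\}, \tag{4.5}$$

with $\sigma=+\infty$ when $E(I^+)=\{0\}$. This maximizes the least eigenvalue of an affine matrix function over a polyhedron, so it is a semidefinite program.

**Corollary 4.1** *Let $x^*$ be a KKT point at which MFCQ holds and $\nabla f_0(x^*)\ne0$.*

(i) *Condition (H) holds if and only if $\sigma>0$. In that case the transformations of [4] convexify (P) at $x^*$.*

(ii) *If $\sigma<0$, then (P) is not convexifiable at $x^*$. If also $I^+=I$, it is not quasiconvexifiable at $x^*$.*

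*Proof* Since $E(I^+)\subseteq M(\lambda)$, (H) implies $\sigma>0$. Conversely, let $\sigma>0$. Move a maximizer in (4.5) slightly toward an element of $\Lambda_1$ with support $I^+$. The resulting $\lambda$ has support $I^+$, and $H(\lambda)$ is still positive definite on $E(I^+)$. From $0\ne a_0=-\sum_J\lambda_ia_i$ we get $J\ne\emptyset$ and $M(\lambda)=E(I^+)$, so (H) holds. The rest of (i) is the result of [4] quoted in Sect. 1. Part (ii) follows from Theorems 4.1 and 3.1. □

Let $(P_\alpha)$ denote (P) with the objective $f_0(x)+\frac\alpha2\|x-x^*\|^2$.

**Corollary 4.2** *Suppose that MFCQ holds at $x^*$ and $\nabla f_0(x^*)\ne0$.*

(i) *If any transformation convexifies (P) at $x^*$, then $(P_\alpha)$ satisfies (H) for every $\alpha>0$. In particular, $(P_\alpha)$ is convexified by $\psi_0(y)=y$ and $\psi_i(y)=e^{py}$, $i\ge1$, for large $p$.*

(ii) *Problem (P) satisfies (H) if and only if $(P_\alpha)$ is convexifiable at $x^*$ for some $\alpha<0$.*

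*Proof* All the problems $(P_\alpha)$ have the same multipliers. By Theorem 4.1, $\Lambda_1\ne\emptyset$ as soon as one of them is convexifiable. The value (4.5) for $(P_\alpha)$ is $\sigma+\alpha$, so both assertions follow from Corollary 4.1. □

**Remark 4.1** Once (2.2) is reached, strict monotonicity is used only in (3.1). Under MFCQ the index 0 belongs to $T$ in both proofs. In that case Theorems 3.1 and 4.1 hold for every sum (2.2) with $\psi_0$ strictly increasing and the other $\psi_i$ merely nondecreasing. This includes the $\ell_1$ penalty function and the quadratic augmented Lagrangian at a KKT pair.

**Remark 4.2** If $\Theta$ is strictly increasing and $\Theta\circ F$ is convex, then $F$ is quasiconvex. Theorem 3.1 therefore also covers an additional outer transformation, as in $p$-norm and log-sum-exp Lagrangians.

## 5 Examples

The first two examples show the two ways in which the barrier arises. The last two show limits on strengthening our results. In all of them $x^*=0$, $b_i=0$ and $X=R^n$.

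**Example 5.1** Consider the quadratic program

$$\min\ x_3+x_1^2+x_2^2+4x_1x_2\quad\text{s.t. }-x_i\le0,\ i=1,2,3.$$

The origin is the unique global minimizer. The constraint gradients are linearly independent, and the ordinary second-order sufficient condition holds. The only multiplier is $(0,0,1)$, so $E(I^+)=\{d:d_3=0\}$ and $\sigma=-2$. By Proposition 2.1 some transformation produces a local saddle point. By Corollary 4.1 none produces one with a locally convex Lagrangian.

**Example 5.2** Following the construction of Anitescu [6], put $r^2=x_1^2+x_2^2$ and

$$f_0=x_3,\qquad f_{1,2}=\pm(x_1^2-x_2^2)-\tfrac14r^2-x_3,\qquad f_{3,4}=\pm2x_1x_2-\tfrac14r^2-x_3.$$

Feasible points satisfy $x_3\ge(2^{-1/2}-\frac14)r^2$, so the origin is the unique minimizer. Both MFCQ and strict complementarity hold. For every KKT multiplier, $H(\lambda)$ has trace $-1$ on $E(I)=\{d:d_3=0\}$. Hence the problem is not even quasiconvexifiable.

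The additive form of $L_\psi$ is essential here. The function

$$\Phi(y)=y_0+\tfrac14(y_1+y_2+y_3+y_4)+\tfrac15\sqrt{(y_1-y_2)^2+(y_3-y_4)^2}$$

is strictly increasing in each variable, yet $\Phi(f_0,\dots,f_4)=\frac3{20}r^2$ is convex and minimized at 0.

**Example 5.3** On the boundary $\sigma=0$, a transformation outside the class of [4] can succeed where that class fails. In $R^2$ let

$$f_0=-x_2+x_1x_2+\|x\|^{5/2},\qquad f_1=x_2.$$

These functions are $C^2$, the multiplier is 1, and $\sigma=0$. For $C^2$ transformations with $\psi_0'(0)>0$, the Hessian of $L_\psi$ at 0 has determinant $-\psi_0'(0)^2<0$. So none of them convexifies.

Now take $\psi_0(y)=y$, $\psi_1(y)=y+|y|^{3/2}$ for $y>-4/9$, and $\mu^*=1$. Then

$$L_\psi(x,\mu^*)=x_1x_2+\|x\|^{5/2}+|x_2|^{3/2}$$

is $C^1$ and stationary at 0. For $x_2\ne0$ its Hessian dominates

$$\begin{pmatrix}\frac52\|x\|^{1/2}&1\\1&\frac34|x_2|^{-1/2}\end{pmatrix},$$

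whose determinant is at least $7/8$. The function is therefore convex on every line other than $x_2=0$, and on that line by continuity. Thus Corollary 4.2(i) fails for $\alpha=0$.

If $\|x\|^{5/2}$ is replaced by $-\|x\|^{5/2}$, the derivatives at 0 up to second order are unchanged, but 0 is no longer a local minimizer. Second-order data therefore cannot decide the case $\sigma=0$ in general.

**Example 5.4** The assumption on the gradients cannot be deleted from Theorems 3.1 and 4.1. We use a classical cubature formula on the sphere [16]. Let $v_0,\dots,v_{12}\in R^3$ be the following unit vectors, with weights $w_i$:

- the three coordinate vectors $\mathbf e_j$, each with weight $2/21$;
- the six vectors $(\mathbf e_j\pm\mathbf e_l)/\sqrt2$, $j<l$, each with weight $8/105$;
- the four vectors $(1,\pm1,\pm1)/\sqrt3$, each with weight $9/140$.

Then

$$\sum_iw_i(v_i^Tx)^{2k}=\frac{\|x\|^{2k}}{2k+1},\qquad k=0,1,2,3.$$

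For $k=3$ this follows by comparing the coefficients of $x_1^6$, $x_1^4x_2^2$ and $x_1^2x_2^2x_3^2$. The other cases follow by applying the Laplacian.

Let $f_i(x)=(v_i^Tx)^2-\frac38\|x\|^2$ for $i=0,\dots,12$. All gradients vanish at 0, so $E(I)=R^3$. Each Hessian has trace $-1/4$, so no Fritz John multiplier makes $H(\lambda)$ positive semidefinite. Nevertheless, with $\psi_i(y)=y^3$ and $\mu_i^*=w_i/w_0$,

$$w_0L_\psi(x,\mu^*)=\Big(\frac17-\frac9{40}+\frac9{64}-\frac{27}{512}\Big)\|x\|^6=\frac{103}{17920}\|x\|^6.$$

This function is convex on $R^3$ and minimized at 0.

## 6 Conclusions

At an interior KKT point with MFCQ and a nonzero objective gradient, the sign of $\sigma$ decides local convexifiability whenever $\sigma\ne0$. If $\sigma>0$, the transformations of [4] succeed. If $\sigma<0$, every strictly increasing transformation fails. As far as the existence of a locally convex Lagrangian is concerned, the selection problem raised in [4] thus matters only when $\sigma=0$. Local saddle points behave differently, since a transformation can produce one at every strict local minimizer.

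Several cases are not settled here. We do not characterize convexifiability when $\sigma=0$, and we do not know whether quasiconvexity suffices in Theorem 4.1 without strict complementarity. Boundary points of $X$, nonlinear equality constraints, and a vanishing objective gradient under MFCQ also require further work.
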